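# Minimax Rates for Learning under Covariate Drift, with and without Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the minimax excess loss of agnostic classification when the input distribution moves by at most $\Delta$ per round and the conditional distribution of the label is fixed. For hypothesis sets of VC-dimension $d$, earlier results place it between $\sqrt{d\Delta}$ and $(d\Delta)^{1/3}$. We prove that the rate is $\sqrt{d\Delta\log(1/(d\Delta))}$ when the input distributions are known. A learner that only sees $n$ inputs per round, one of them labeled, from a space of $N$ points pays an additional $(d\Delta)^{1/3}\min\{1,N\Delta/n\}^{1/6}$. A proper learner pays a further $(d\Delta/n)^{1/3}$. All three terms are necessary, and they are attained with at most two weighted empirical risk minimizations. Finally, we give a convex program that achieves the first rate on infinite input spaces, using finitely many unlabeled points and a model of the label noise.

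## 1 Introduction

Classical generalization bounds apply to a learner tested on the distribution that produced its sample. In tasks such as medical screening or the classification of search queries, the population of inputs keeps changing, even when the relation between an input and its label does not. We call this situation *covariate drift*. It is also known as virtual drift [12].

The theory of drifting distributions covers two neighboring problems. In both, consecutive distributions are within $\Delta$ in total variation and the hypothesis set has VC-dimension $d$. For a fixed noise-free target in the hypothesis set, Bartlett [2] proved a lower bound of order $\sqrt{d\Delta}$, which Long [17] matched. For agnostic learning with a drifting joint distribution, the rate is $(d\Delta)^{1/3}$, by results of Barve and Long [3] and Long [17]. Mohri and Muñoz Medina [21] extended this upper bound to drift measured by the discrepancy, and proposed estimating discrepancies from unlabeled samples collected at each round. Later work treats unknown drift [20], dependent samples [14], Massart noise [18], and fast rates for weighted risk minimization [8, 9]. A fixed conditional distribution was studied by Yang [24], for marginals in a totally bounded family, and by Zhang et al. [25], for a single offline labeled sample and a model of the density ratios.

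These results leave the rate of agnostic learning under covariate drift undetermined between $\sqrt{d\Delta}$ and $(d\Delta)^{1/3}$. They also do not say whether unlabeled data can improve it. For i.i.d. samples, even full knowledge of the marginal leaves the worst-case rate unchanged; see [4, 13] for the broader question. In domain adaptation, Ben-David and Urner [5] showed that the number of examples needed can grow with the size of the input space. To our knowledge, neither question had been resolved for covariate drift.

We answer both. Suppose that the input space has $N\le\infty$ points and that each round provides $n\ge1$ inputs, one of which is labeled. We show that the minimax excess loss, for the hardest hypothesis set of VC-dimension $d$, is of order
$$
\sqrt{d\Delta\,\min\Big\{N,\ln\frac1{d\Delta}\Big\}}\;+\;(d\Delta)^{1/3}\min\Big\{1,\frac{N\Delta}{n}\Big\}^{1/6}.
$$
The first term is the rate for known marginals (Section 3). The best proper learner pays a further $(d\Delta/n)^{1/3}$ (Section 4), which an improper learner avoids (Section 5). Matching lower bounds are given in Section 6. Thus, unlabeled data does not improve on the cube root until $n$ exceeds $N\Delta$, and it is as good as knowledge of the marginals once $n\ge N/d$. Even without unlabeled data, the cube root is suboptimal when $N\ll1/\Delta$. For infinite input spaces, we give an algorithm that exploits a model of the label noise (Section 7).

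Our algorithms use two windows. A short one locates the current distribution, and the whole history supplies the labels. The analysis rests on one inequality: a region that has mass $a$ today has already received, in expectation, at least of order $a^2/\Delta$ labels.

## 2 Preliminaries

This section defines the learning scenarios and recalls two standard tools.

Let $\mathcal X$ be an input space of cardinality $N$, with $2\le N\le\infty$. Let $H$ be a set of functions $\mathcal X\to\{-1,+1\}$ of VC-dimension $d\ge1$. We assume that singletons and the suprema below are measurable. We write $P(f)=\int f\,dP$ and $\mathrm{TV}(P,P')=\sup_A|P(A)-P'(A)|$. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Time is counted backwards from the moment of the test.

**Definition 1.** A *$\Delta$-drifting environment* consists of a function $\theta\colon\mathcal X\to[-1,1]$ and distributions $P_0,\dots,P_T$ over $\mathcal X$ with $\mathrm{TV}(P_k,P_{k+1})\le\Delta$. In each round $k\in[1,T]$, independently, the learner receives $n$ inputs drawn i.i.d. from $P_k$. The first one, $x_k$, comes with a label $y_k\in\{-1,+1\}$ whose mean given the inputs is $\theta(x_k)$.

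The case $n=1$ is supervised learning. The learner returns a function $f\colon\mathcal X\to[-1,1]$, which predicts $+1$ at $x$ with probability $(1+f(x))/2$. Its zero-one loss under $P_0$ is $(1-P_0(\theta f))/2$, so its excess loss with respect to $H$ is
$$
\mathcal E(f)=\tfrac12\sup_{h\in H}P_0\big(\theta(h-f)\big).
$$

**Definition 2.** The *minimax excess loss* $\mathcal M(H)$ is the infimum over learners of the supremum of $\mathbb E[\mathcal E(f)]$ over $\Delta$-drifting environments. We write $\mathcal M_{\rm prop}(H)$ when the learner must return an element of $H$, and $\mathcal M_{\rm known}(H)$ when it is also given $P_0,\dots,P_T$.

Clearly $\mathcal M_{\rm known}\le\mathcal M\le\mathcal M_{\rm prop}$. Throughout, we assume that $d\Delta\le1/4$ and $T\ge4/\Delta$, and we set
$$
\Lambda=\min\Big\{N,\ln\frac1{d\Delta}\Big\}\ge1,\qquad \beta=\min\Big\{1,\sqrt{N\Delta/n}\Big\}.
$$
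The short window will have length
$$
w(b)=\Big\lceil \Delta^{-1}\max\big\{\sqrt{d\Delta\Lambda},\,(d\Delta b)^{1/3}\big\}\Big\rceil
$$
for some $b\in[0,1]$. The maximum lies between $\Delta$ and $2/3$, and $\Delta\le1/4$. Hence $w=w(b)$ satisfies
$$
\sqrt{d\Lambda/\Delta}\le w\le\frac1\Delta,\qquad w\Delta+\sqrt{db/w}\lesssim\sqrt{d\Delta\Lambda}+(d\Delta b)^{1/3}.\tag{1}
$$

**Lemma 1.** *Let $F$ be a class of $[-1,1]$-valued functions of pseudo-dimension at most $q\ge1$, or the set of pointwise products of two such classes. Let $(z_i,\xi_i)$ be finitely many independent pairs in $\mathcal X\times\mathbb R$. Then*
$$
\mathbb E\sup_{f\in F}\Big|\sum_i\big(\xi_if(z_i)-\mathbb E[\xi_if(z_i)]\big)\Big|\lesssim\Big(q\sum_i\mathbb E[\xi_i^2]\Big)^{1/2}.
$$

*Proof.* Symmetrize and condition on the pairs. The resulting Rademacher process is sub-Gaussian for the metric $\|\xi\|_2\|f-f'\|_{L_2(\mu)}$, where $\mu$ gives mass $\xi_i^2/\|\xi\|_2^2$ to $z_i$. For every probability measure $\mu$ and every $\epsilon\le1$, the $\epsilon$-covering number of $F$ in $L_2(\mu)$ is at most $(C/\epsilon)^{Cq}$ [22, Theorem 2.6.7]. For products, this follows by multiplying two $\epsilon/2$-covers. Dudley's entropy integral bounds the conditional expectation by a constant times $\sqrt q\,\|\xi\|_2$, and Jensen's inequality gives the claim. ∎

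The lemma applies with $q=d$ to $H$, and also to the functions $1_{h\ne h'}=(1-hh')/2$.

Next, if $Z$ is a sum of independent Bernoulli variables and $\mathbb E[Z]=\mu$, then
$$
\mathbb E\Big[\frac1{1+Z}\Big]=\int_0^1\mathbb E[t^Z]\,dt\le\int_0^1e^{-\mu(1-t)}dt\le\min\Big\{1,\frac1\mu\Big\}.\tag{2}
$$

## 3 Known-marginals scenario

We begin with a learner that is given the marginals. For a window length $w$, define
$$
Q=\frac1w\sum_{k=1}^wP_k,\qquad S=\sum_{k=1}^TP_k,\qquad r=\frac{dQ}{dS}\le\frac1w .
$$
The distribution $Q$ is within $w\Delta$ of $P_0$, and $S(A)$ is the expected number of labels received in $A$. The weight $r$ is the balance heuristic of multiple importance sampling [23]. Its second moment is $S(r^2)=Q(r)$, the quantity that controls importance-weighted learning bounds [10]. The next lemma shows that slow drift makes it small.

**Lemma 2.** *If $w\le1/\Delta$, then every measurable set $A$ satisfies*
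$$
Q(A)^2\le4\Delta\,S(A).\tag{3}
$$
*If also $w\ge\sqrt{d/\Delta}$, then $Q(r)\le6\Delta\Lambda$ and, for finite $N$ and any $\nu>0$,*
$$
\sum_x\frac{Q(x)}{1+\nu S(x)}\le4\sqrt{N\Delta/\nu}.\tag{4}
$$

*Proof.* With a view to Section 5, we use only that consecutive marginals are within $2\Delta$ and that $T\ge3/(2\Delta)$.

Let $a=Q(A)$. Some $k\le w$ has $P_k(A)\ge a$, and then $P_{k+j}(A)\ge a-2j\Delta$. Whenever the right-hand side is positive, $k+j\le3/(2\Delta)\le T$. Thus,
$$
S(A)\ge\sum_{j\ge0}(a-2j\Delta)_+\ge\frac{a^2}{4\Delta},
$$
which is (3). For $A=\{r>u\}$ we have $S(A)\le Q(A)/u$, so (3) gives $Q(r>u)\le4\Delta/u$. Therefore,
$$
Q(r)\le\int_0^{1/w}\min\Big\{1,\frac{4\Delta}u\Big\}du\le4\Delta\Big(1+\frac12\ln\frac1{d\Delta}\Big)\le6\Delta\ln\frac1{d\Delta}.
$$
For finite $N$, applying (3) to singletons also gives $Q(r)=\sum_xQ(x)^2/S(x)\le4\Delta N$, with the convention $0/0=0$.

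Finally, the points with $r>u$ contribute at most $4\Delta/u$ to the sum in (4), and every other point contributes at most $u/\nu$. Take $u=2\sqrt{\nu\Delta/N}$. ∎

We will repeatedly use the following observation. If $\widehat h$ maximizes a function $G$ over $H$, then, since $|P_0(\theta h)-Q(\theta h)|\le2w\Delta$,
$$
\mathcal E(\widehat h)\le2w\Delta+\sup_{h\in H}|G(h)-Q(\theta h)|.\tag{5}
$$

**Theorem 1.** *Let $w=w(0)$, and let $\widehat h$ maximize $G(h)=\sum_{k=1}^Tr(x_k)y_kh(x_k)$ over $H$. Then $\mathbb E[\mathcal E(\widehat h)]\lesssim\sqrt{d\Delta\Lambda}$.*

*Proof.* We have $\mathbb E[G(h)]=S(r\theta h)=Q(\theta h)$ and $\sum_k\mathbb E[r(x_k)^2]=Q(r)$. By Lemmas 1 and 2, the supremum in (5) has expectation $\lesssim\sqrt{d\Delta\Lambda}$. By (1), the same bound holds for $w\Delta$. ∎

Thus, with known marginals, arbitrary label noise costs only the square root of a logarithm over the noise-free rate.

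## 4 Semi-supervised scenario

We now replace $r$ by a ratio of counts. Let $U(x)$ be the number of occurrences of $x$ among the $nw$ inputs of rounds $1,\dots,w$. Let $C(x)$ be its number of occurrences among all $nT$ inputs. Both counts include the labeled inputs. Define
$$
\widehat Q(x)=\frac{U(x)}{nw},\qquad\widehat S(x)=\frac{C(x)}n,\qquad\widehat r=\frac{\widehat Q}{\widehat S}\le\frac1w,\qquad\widehat G(f)=\sum_{k=1}^T\widehat r(x_k)y_kf(x_k).
$$
Weights built from counts were analyzed in [11] through their estimation error. Here most counts may be $0$ or $1$, so $\widehat r$ need not be close to $r$. We use instead the fact that, given the pool of inputs, $\widehat G$ is an unbiased estimator of Horvitz–Thompson type [15].

Let $\mathcal U$ denote the sequence of unordered multisets of inputs of the $T$ rounds. Given $\mathcal U$, the pairs $(x_k,y_k)$ are independent and $x_k$ is uniform over its multiset. Hence, for any functions $v$ and $f$ determined by $\mathcal U$,
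$$
\mathbb E\Big[\sum_kv(x_k)y_kf(x_k)\,\Big|\,\mathcal U\Big]=\widehat S(v\theta f),\qquad\mathbb E\Big[\sum_kv(x_k)^2\,\Big|\,\mathcal U\Big]=\widehat S(v^2).\tag{6}
$$

**Proposition 1.** *Let $\sqrt{d/\Delta}\le w\le1/\Delta$, let $\phi\colon\mathcal X\to[-1,1]$ be fixed, and let $F$ be $H$ or $\{1_{h\ne h'}\colon h,h'\in H\}$. Then*
$$
\mathbb E\sup_{f\in F}\big|\widehat G(\phi f)-\widehat Q(\theta\phi f)\big|\lesssim\sqrt{d\Delta\Lambda}+\sqrt{d\beta/w}.
$$

*Proof.* Apply Lemma 1 conditionally on $\mathcal U$, using (6) with $v=\widehat r$, and then Jensen's inequality. The left-hand side is $\lesssim(d\,\mathbb E[\widehat Q(\widehat r)])^{1/2}$. It therefore suffices to show that
$$
\mathbb E[\widehat Q(\widehat r)]\lesssim\Delta\Lambda+\beta/w .
$$
If $\beta=1$, this follows from $\widehat r\le1/w$. Assume $\beta<1$, so that $N$ is finite.

Fix $x$, and condition on one or two specified inputs being equal to $x$. The number of other occurrences of $x$ is a sum of independent Bernoulli variables with mean at least $nS(x)-2$. By (2), the conditional expectation of $1/C(x)$ is at most
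$$
\min\Big\{1,\frac1{(nS(x)-2)_+}\Big\}\le\frac4{1+nS(x)}.
$$
Expand $U(x)^2$ as a sum over ordered pairs of inputs from the short window. The diagonal pairs have total probability $nwQ(x)$, and the others at most $(nwQ(x))^2$. Thus,
$$
\mathbb E[\widehat Q(\widehat r)]=\frac1{nw^2}\sum_x\mathbb E\Big[\frac{U(x)^2}{C(x)}\Big]\le\frac4w\sum_x\frac{Q(x)}{1+nS(x)}+4\sum_x\frac{Q(x)^2}{S(x)}.
$$
By Lemma 2, this is at most $16\beta/w+24\Delta\Lambda$. ∎

**Theorem 2.** *Let $w=w(\max\{\beta,1/n\})$, and let $\widehat h$ maximize $\widehat G$ over $H$. Then*
$$
\mathbb E[\mathcal E(\widehat h)]\lesssim\sqrt{d\Delta\Lambda}+(d\Delta\beta)^{1/3}+(d\Delta/n)^{1/3}.
$$

*Proof.* Lemma 1, applied to the $nw$ inputs of the short window, gives
$$
\mathbb E\sup_{h\in H}|(\widehat Q-Q)(\theta h)|\lesssim\sqrt{d/(nw)}.\tag{7}
$$
Combine this with Proposition 1 for $\phi=1$, then apply (5) and (1). ∎

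## 5 Proper to improper conversion

In this section, we remove the last term of Theorem 2. That term comes from (7), and it is large only when competing hypotheses disagree at points where $|\theta|$ is large. At such points, past labels predict better than a random choice between the two hypotheses, and this gain can pay for the fluctuation. The two-step procedure below follows Audibert's star algorithm [1]. It also follows Bousquet and Zhivotovskiy [7], who settle the disagreements of two hypotheses using the labels observed at the same point.

Let $w=w(\beta)$. The algorithm proceeds as follows.

1. Let $g(x)$ be the average of the labels received at $x$ in odd rounds, with $g(x)=0$ if there are none.
2. Form $\widehat G$ as in Section 4 from the even rounds alone.
3. Let $h_1$ maximize $\widehat G(h)$ over $H$, and let $h_2$ maximize $\widehat G(h)+\widehat G(g1_{h\ne h_1})$ over $H$.
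4. Return $\widehat f=\frac12(h_1+h_2)+g1_{h_1\ne h_2}$.

The second maximization is again a weighted empirical risk minimization, with weights $\widehat r\,(1-gh_1/2)$.

**Theorem 3.** *If $N\Delta<1$, then $\mathbb E[\mathcal E(\widehat f)]\lesssim\sqrt{d\Delta\Lambda}+(d\Delta\beta)^{1/3}$. Consequently, for every $N$,*
$$
\mathcal M(H)\lesssim\sqrt{d\Delta\Lambda}+(d\Delta\beta)^{1/3}.
$$

*Proof.* If $N\Delta\ge1$, then $\beta\ge1/n$ and the second claim follows from Theorem 2. Assume $N\Delta<1$, and set $\epsilon=\sqrt{d\Delta\Lambda}+\sqrt{d\beta/w}$.

Let $Q,\widehat Q$ refer to the sequence of even rounds, and $Q',S'$ to the sequence of odd rounds. Each sequence has drift at most $2\Delta$ and length at least $3/(2\Delta)$, so Lemma 2 and Proposition 1 apply to it. Moreover, $\mathrm{TV}(Q,Q')\le\Delta$ and $\mathrm{TV}(Q,P_0)\le2w\Delta$.

Let $c(x)$ be the number of labels received at $x$ in odd rounds, and let $B=\{x\colon c(x)=0\}$. Define
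$$
\vartheta=\theta1_{\mathcal X\setminus B},\qquad\psi=\theta g-\vartheta^2=\vartheta(g-\theta),\qquad\rho(h,h')=Q(\vartheta^21_{h\ne h'}).
$$
The function $\rho$ satisfies the triangle inequality. We claim that there is a random variable $Z\ge0$ with $\mathbb E[Z]\lesssim\epsilon$ such that, for all $h,h'\in H$,
$$
\begin{aligned}
\big|\widehat G(h-h')-Q(\theta(h-h'))\big|&\le Z+\tfrac13\rho(h,h'),\\
\big|\widehat G(g1_{h\ne h'})-\rho(h,h')\big|&\le Z+\tfrac13\rho(h,h'),\\
\big|Q(\theta g1_{h\ne h'})-\rho(h,h')\big|&\le Z.
\end{aligned}\tag{8}
$$
Write $\delta=h-h'$ and $\chi=1_{h\ne h'}$. The three differences in (8) are, respectively,
$$
\begin{aligned}
&[\widehat G(\delta)-\widehat Q(\theta\delta)]+(\widehat Q-Q)(\theta1_B\delta)+(\widehat Q-Q)(\vartheta\delta),\\
&[\widehat G(g\chi)-\widehat Q(\theta g\chi)]+(\widehat Q-Q)(\psi\chi)+(\widehat Q-Q)(\vartheta^2\chi)+Q(\psi\chi),\\
&Q(\psi\chi).
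\end{aligned}
$$
We bound four kinds of terms, uniformly in $h,h'$.

*The bracketed terms.* Their suprema have expectation $\lesssim\epsilon$ by Proposition 1, applied conditionally on the odd rounds.

*The term $Q(\psi\chi)$.* Since $|\psi|\le2$, replacing $Q$ by $Q'$ changes it by at most $4\Delta$. Given the counts $c$, the variables $\psi(x)$ are independent and centered, and
$$
1_B(x)+\mathbb E[\psi(x)^2\mid c]\le\frac2{1+c(x)}.\tag{9}
$$
Apply Lemma 1 conditionally on $c$ to the pairs $(x,Q'(x)\psi(x))$. Jensen's inequality, (2) and Lemma 2 then give
$$
\mathbb E\sup_{h,h'}|Q'(\psi\chi)|\lesssim\Big(d\sum_x\frac{Q'(x)^2}{S'(x)}\Big)^{1/2}\lesssim\sqrt{d\Delta\Lambda}.
$$

*The terms $(\widehat Q-Q)(\theta1_B\delta)$ and $(\widehat Q-Q)(\psi\chi)$.* By (9), (2) and (4),
$$
\mathbb E[Q(1_B+\psi^2)]\le4\Delta+4\sum_x\frac{Q'(x)}{1+S'(x)}\lesssim\sqrt{N\Delta}.
$$
By Lemma 1, applied conditionally on the odd rounds, both suprema have expectation
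$$
\lesssim\Big(\frac{d\sqrt{N\Delta}}{nw}\Big)^{1/2}\le\sqrt{d\beta/w}.
$$

*The terms $(\widehat Q-Q)(\vartheta\delta)$ and $(\widehat Q-Q)(\vartheta^2\chi)$.* Both integrands are bounded by $2$ and have second moment at most $4\rho(h,h')$ under $Q$. Condition on the odd rounds. By Bernstein's inequality, each term has, with probability at least $1-2e^{-t}$, absolute value at most
$$
\sqrt{\frac{8\rho(h,h')\,t}{nw}}+\frac{8t}{3nw}\le\frac{\rho(h,h')}3+\frac{9t}{nw}.
$$
Sauer's lemma and $N<1/\Delta$ give $\ln|H|\le\min\{N,d\ln(eN/d)\}\le2d\Lambda$. Take a union bound over pairs and integrate in $t$. The largest positive excess over $\rho(h,h')/3$ has expectation $\lesssim d\Lambda/w$, which is at most $\sqrt{d\Delta\Lambda}$ by (1).

Taking for $Z$ the sum of these suprema and of this excess proves (8).

Now let $h^*$ maximize $Q(\theta h)$ over $H$. Set $\rho_1=\rho(h_1,h^*)$ and $\rho_2=\rho(h_1,h_2)$, so that $\rho(h_2,h^*)\le\rho_1+\rho_2$. By the definition of $h_1$ and (8),
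$$
Q(\theta(h^*-h_1))\le Z+\tfrac13\rho_1 .
$$
By the definition of $h_2$ and (8),
$$
\widehat G(h^*-h_2)\le\widehat G(g1_{h_2\ne h_1})-\widehat G(g1_{h^*\ne h_1})\le2Z+\tfrac43\rho_2-\tfrac23\rho_1,
$$
and hence
$$
Q(\theta(h^*-h_2))\le3Z+\tfrac53\rho_2-\tfrac13\rho_1 .
$$
Average the bounds for $h_1$ and $h_2$, and subtract $Q(\theta g1_{h_1\ne h_2})\ge\rho_2-Z$. This yields
$$
Q(\theta(h^*-\widehat f))\le3Z-\tfrac16\rho_2\le3Z .
$$
Thus $\mathcal E(\widehat f)\le\frac32Z+4w\Delta$, and (1) completes the proof. ∎

For example, take $d=n=1$ and $N=\Delta^{-1/2}$. Theorem 3 gives the rate $\Delta^{5/12}$, whereas the bound of [17] is $\Delta^{1/3}$.

## 6 Lower bounds

We next show that each term of our bounds is necessary. The proofs use Assouad's method.

**Definition 3.** A set $H$ *shatters $d$ blocks of size $s$* if there are disjoint $s$-element sets $X_1,\dots,X_d$, and a point $x_\circ$ outside them, such that for every $\sigma\in\{-1,+1\}^d$ some $h\in H$ equals $\sigma_i$ on $X_i$ for all $i$.

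For instance, affine halfspaces in $\mathbb R^{d-1}$, $d\ge2$, shatter $d$ blocks of any size, placed near the vertices of a simplex.

**Theorem 4.** *Suppose that $H$, of any VC-dimension, shatters $d$ blocks of size $s$. Evaluate $\Lambda$ and $\beta$ with $ds$ in place of $N$. Then:*

*(a) $\mathcal M_{\rm known}(H)\gtrsim\sqrt{d\Delta\Lambda}$;*

*(b) $\mathcal M(H)\gtrsim(d\Delta\beta)^{1/3}$;*

*(c) $\mathcal M_{\rm prop}(H)\gtrsim(d\Delta/n)^{1/3}$, provided that $s\ge2$ and every $h\in H$ is constant on each block.*

*Proof.* In all three parts, $\sigma$ is drawn uniformly. We use the following facts.

- If the laws of the data given $\sigma_i=+1$ and $\sigma_i=-1$ are within $1/2$ in total variation, then any statistic $W\in[-1,1]$ satisfies $\mathbb E[1-\sigma_iW]\ge1/2$.
- Pinsker's inequality gives $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- The KL divergence between signs with means $t$ and $-t$ is at most $3t^2$ for $|t|\le1/2$.

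In (a) and (b), we will have $\sigma_i\theta\ge0$ on $X_i$ and $\theta=0$ outside the blocks. Then $H$ contains a Bayes classifier, and
$$
\mathcal E(f)=\frac12\sum_i\sum_{x\in X_i}P_0(x)|\theta(x)|\,(1-\sigma_if(x)).\tag{10}
$$

**(a)** Let $d'$ be the largest power of two not exceeding $d$. Let $\ell$ be the largest power of two not exceeding $\min\{d's,\frac12\log_2\frac1{d\Delta}\}$, so that $\ell\gtrsim\Lambda$. Set $K=\max\{d',\ell\}$. Select $K/d'$ points in each of $d'$ blocks, and divide these $K$ points arbitrarily into $\ell$ layers of equal size.

Under $P_0$, layer $j\in[1,\ell]$ has mass $2^{-j}$, spread uniformly, and $x_\circ$ has the rest. As $k$ increases, move mass $\Delta$ per round to $x_\circ$, emptying first layer $\ell$, then layer $\ell-1$, and so on. Layer $j$ is empty for $k\ge2^{1-j}/\Delta$. A point $x$ of that layer therefore satisfies
$$
P_0(x)=\frac{2^{-j}\ell}K,\qquad S(x)\le\frac{2\cdot4^{-j}\ell}{K\Delta}.
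$$
If this point lies in $X_i$, set $\theta(x)=\sigma_i\kappa2^j$, where $\kappa=\frac14\sqrt{d'\Delta/\ell}$. Set $\theta=0$ at all unselected points. Since $2^\ell\le(d\Delta)^{-1/2}$, we have $|\theta|\le1/4$.

The marginals do not depend on $\sigma$. The KL divergence caused by flipping $\sigma_i$ is at most
$$
3\sum_{x\in X_i}S(x)\theta(x)^2\le\frac{6\ell\kappa^2}{d'\Delta}=\frac38 .
$$
By (10), the expected excess loss is at least $\frac14P_0(|\theta|)=\frac14\ell\kappa=\frac1{16}\sqrt{d'\Delta\ell}$.

**(b)** If $\beta^2<8d\Delta$, the claim follows from (a). Otherwise, we hide a few recent informative points among many older uninformative ones.

Let $m=\lceil(\beta^2/(d\Delta))^{1/3}\rceil$. Since $8\le\beta^2/(d\Delta)\le s$, we have $2\le m\le s$. In each block, select $J=\lfloor s/m\rfloor$ disjoint groups of $m$ points. The number of selected points is $K=dJm\ge ds/2$. With $\alpha=\beta/16$,
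$$
\frac{n\alpha^2}{K\Delta}\le\frac1{128},\qquad\frac{\alpha^2}{dm^3\Delta}\le\frac1{256}.\tag{11}
$$

*The environment.* Mark one point of each group, uniformly and independently. Set $\theta=\sigma_i$ at the marked points of $X_i$, and $\theta=0$ at all unmarked points. Let
$$
u_k=\Big(1-\frac{k\Delta}{2\alpha}\Big)_+,\qquad v_k=\Big(1-\frac{km\Delta}{2\alpha}\Big)_+\le u_k .
$$
Under $P_k$, each marked point has mass $\alpha v_k/K$, each other selected point has mass $\alpha u_k/K$, and $x_\circ$ has the rest. As $k$ increases by one, the marked points together lose mass at most $\Delta/2$, and so do the other selected points. The environment is thus $\Delta$-drifting. Also,
$$
\sum_{k\ge1}u_k\le\frac\alpha\Delta,\qquad\sum_{k\ge1}v_k\le\frac\alpha{m\Delta}.
$$

*Enlarging the data.* Generate each input of round $k$ from two independent proposals.

- A *common* proposal is present with probability $\alpha v_k$ and is uniform over all selected points.
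- An *extra* proposal is present with probability $\alpha(1-\frac1m)(u_k-v_k)/(1-\alpha v_k)\le2\alpha u_k$ and is uniform over the unmarked selected points.

The input is the common proposal if it is present, otherwise the extra proposal if it is present, and otherwise $x_\circ$. Its law is $P_k$. We reveal all proposals, together with the labels of the labeled inputs that are common proposals. All other labels are fair signs, so the original sample can be simulated from these data.

*The posterior of the marks.* Given the proposals, the marks of different groups are independent. Each is uniform over the set $A$ of points of its group that received no extra proposal. The number of extra proposals in a group is a sum of independent Bernoulli variables, with mean at most $2mn\alpha^2/(K\Delta)\le m/64$ by (11). By Chebyshev's inequality, it exceeds $m/2$ with probability at most $1/m$. Since $|A|\ge1$, we obtain
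$$
\mathbb E[1/|A|]\le3/m .
$$

Let $c_x$ be the number of labeled common proposals at $x$. These counts are independent of the marks and of the extra proposals. Each is a sum of independent Bernoulli variables with mean at most $\lambda=\alpha^2/(Km\Delta)\le1/128$. Hence
$$
\mathbb E[2^{c_x}-1]\le e^\lambda-1\le2\lambda .
$$

*The divergence.* Fix a group in $X_i$. Condition on its marked point $x^*$ and on all signs other than $\sigma_i$. For this group, redefine $A=\{x^*\}$. Let $\mathbb P_\pm$ be the laws of the enlarged data for $\sigma_i=\pm1$, and let $\mathbb P_\circ$ be their law when all labels in $X_i$ are fair signs.

The proposals have the same law in the three cases. Given the proposals, the labels of different groups are independent. For a group in $X_i$, the likelihood ratio of its labels with respect to fair signs is
$$
\frac1{|A|}\sum_{x\in A}L_x,\qquad L_x=2^{c_x}\,1\{\text{all revealed labels at }x\text{ equal }\sigma_i\}.
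$$
Under fair signs, the $L_x$ are independent, with mean $1$ and variance $2^{c_x}-1$. The $\chi^2$ divergence of the group is therefore $|A|^{-2}\sum_{x\in A}(2^{c_x}-1)$. Using $\mathrm{KL}\le\chi^2$, the chain rule and (11), we get
$$
\mathrm{KL}(\mathbb P_\pm\,\|\,\mathbb P_\circ)\le2\lambda\Big(1+\frac{3J}m\Big)=2\lambda+\frac{6\alpha^2}{dm^3\Delta}<\frac18 .
$$
Thus $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$, and $\mathbb E[1-\sigma_if(x^*)]\ge1/2$. The marked points have total mass $\alpha/m$ under $P_0$. By (10), the expected excess loss is at least
$$
\frac{\alpha}{4m}\ge\frac{(d\Delta\beta)^{1/3}}{128}.
$$

**(c)** We use a drifting bias, as in [3], but place it in the marginal. Select two points $x_i^+,x_i^-$ in each block, with $\theta(x_i^\pm)=\pm1$. Set
$$
P_k(x_i^\pm)=\frac{1\pm\sigma_it_k}{2d},\qquad t_k=(\epsilon-k\Delta)_+,\qquad\epsilon=\tfrac12(d\Delta/n)^{1/3}.
$$
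This environment is $\Delta$-drifting. Flipping $\sigma_i$ causes a KL divergence of at most
$$
\frac{3n}d\sum_{k\ge1}t_k^2\le\frac{n\epsilon^3}{d\Delta}=\frac18 .
$$
A hypothesis $h\in H$ has excess loss $\frac\epsilon{2d}\sum_i(1-\sigma_ih(x_i^+))$. The expected excess loss of any proper learner is therefore at least $\epsilon/4$. ∎

Combining the upper and lower bounds gives our main result.

**Corollary 1.** *Let $3d\le N\le\infty$ and $n\ge1$. With suprema taken over the hypothesis sets of VC-dimension $d$ on $\mathcal X$,*
$$
\begin{aligned}
\sup_H\mathcal M_{\rm known}(H)&\asymp\sqrt{d\Delta\Lambda},\\
\sup_H\mathcal M(H)&\asymp\sqrt{d\Delta\Lambda}+(d\Delta\beta)^{1/3},\\
\sup_H\mathcal M_{\rm prop}(H)&\asymp\sqrt{d\Delta\Lambda}+(d\Delta\beta)^{1/3}+(d\Delta/n)^{1/3}.
\end{aligned}
$$

*Proof.* The upper bounds are Theorems 1–3. For the lower bounds, let $s=\lfloor(N-1)/d\rfloor$ if $N$ is finite, so that $s\ge2$ and $ds\ge2N/3$. Let $s=\lceil n/\Delta\rceil$ otherwise. Partition $\mathcal X$ into $d$ cells of at least $s$ points each, and apply Theorem 4 to the set of all classifiers that are constant on each cell. ∎

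Part (b) also shows why the weights must depend on the inputs. For the hypothesis set just described, empirical risk minimization with weights that depend only on the round sees only the cell and the label of each $x_k$. Neither the law of these observations nor the excess loss of a hypothesis depends on the marks. Knowing the marginals amounts to knowing the marks, so it does not help such an algorithm. When $N=\infty$, its rate remains of order at least $(d\Delta)^{1/3}$.

We can also determine the exponent of $\Delta$ for each individual hypothesis set. It depends on the *diameter* $D=\sup_{h,h'\in H}|\{x\colon h(x)\ne h'(x)\}|$, a parameter that also governs i.i.d. learning with deterministic labels [6, 7].

**Corollary 2.** *For every $H$ and every $n$:*

- *if $D=\infty$, then $\Delta^{1/3}\lesssim\mathcal M(H)\lesssim(d\Delta)^{1/3}$;*
- *if $D<\infty$, then $\sqrt\Delta\lesssim\mathcal M(H)\lesssim D\sqrt{\Delta\ln(1/\Delta)}$.*

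*Proof.* Every $H$ shatters one block of size one. If $D=\infty$, it shatters one block of any size. The lower bounds thus follow from Theorem 4, and the first upper bound from Theorem 2.

Suppose $D<\infty$. After flipping labels pointwise, we may assume that the constant $-1$ belongs to $H$. Let $L=\ln(1/\Delta)$, let $c(x)$ be the number of labels received at $x$, and let $\bar y(x)$ be their average. Set $f(x)=+1$ if $c(x)\ge1$ and $\bar y(x)\ge\sqrt{2L/c(x)}$, and $f(x)=-1$ otherwise.

Compare $f$ with a fixed $h\in H$. By Hoeffding's inequality, $f(x)=+1$ has probability at most $\Delta$ when $\theta(x)<0$. Such points contribute at most $\Delta$ to the expected excess loss.

The only other positive contributions come from the at most $D$ points with $h(x)=+1$ and $\theta(x)>0$. At such a point, $\theta1_{f=-1}\le1$, and $\theta1_{f=-1}\le\sqrt{2L/c}+|\bar y-\theta|$ when $c\ge1$. By (2),
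$$
\mathbb E[\theta(x)1_{f(x)=-1}]\lesssim\mathbb E\Big[\sqrt{L/(1+c(x))}\Big]\le\sqrt{L/S(x)}.
$$
Inequality (3) with $w=1$ gives $P_0(x)\le\Delta+2\sqrt{\Delta S(x)}$. Each of these points therefore contributes $\lesssim\sqrt{\Delta L}$. ∎

## 7 Algorithm for infinite input spaces

By Corollary 1, no finite amount of unlabeled data improves the worst-case rate when $N=\infty$ and $\theta$ is arbitrary. Suppose now that $\theta$ belongs to a known class $\Theta$ of $[-1,1]$-valued functions of pseudo-dimension $p$. The dimension $p$ may be far too large for $\theta$ to be learned from the labels.

We choose weights $v$ on the observed inputs by solving the convex problem
$$
\min_{v\ge0}\ \Phi(v)=\sup_{\theta'\in\Theta,\,h\in H}\big|\widehat S(v\theta'h)-\widehat Q(\theta'h)\big|+\sqrt{d\,\widehat S(v^2)}.\tag{12}
$$
The first term is a discrepancy, in the sense of [19], between the reweighted pool and the short window. Objectives combining a discrepancy with a Euclidean penalty appear in [21], with one weight per round, and in causal inference [16].

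**Theorem 5.** *Let $n\ge1+p/d$ and $w=w\big(\frac{d+p}{dn}\big)$. Let $\widehat v$ be a solution of (12) computed from $\mathcal U$, and let $\widehat h$ maximize $G(h)=\sum_k\widehat v(x_k)y_kh(x_k)$ over $H$. If $\theta\in\Theta$, then*
$$
\mathbb E[\mathcal E(\widehat h)]\lesssim\sqrt{d\Delta\Lambda}+\Big(\frac{(d+p)\Delta}n\Big)^{1/3}.
$$

*Proof.* By (6), Lemma 1 and the optimality of $\widehat v$,
$$
\mathbb E\Big[\sup_{h\in H}|G(h)-\widehat Q(\theta h)|\,\Big|\,\mathcal U\Big]\lesssim\Phi(\widehat v)\le\Phi(r).
$$
Both $\widehat S(r\theta'h)$ and $\widehat Q(\theta'h)$ have expectation $Q(\theta'h)$. Apply Lemma 1 to each of them, for the class of products $\theta'h$. The sums of second moments are $Q(r)/n\le1/(nw)$ and $1/(nw)$, respectively. Since $\mathbb E[\widehat S(r^2)]=Q(r)$, Lemma 2 gives
$$
\mathbb E[\Phi(r)]\lesssim\sqrt{\frac{d+p}{nw}}+\sqrt{d\Delta\Lambda}.
$$
The result follows from (7), (5) and (1). ∎

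The complexity of the noise model thus affects only the number of unlabeled points needed to reach the rate of Theorem 1. We do not claim that the dependence on $p$ is optimal.

## 8 Conclusion

We determined the minimax excess loss under covariate drift, up to absolute constants, as a function of the VC-dimension, the drift, the size of the input space and the amount of unlabeled data. A learner that cannot tell old regions of the input space from new ones faces the same cube-root rate as under arbitrary drift. A learner that can tell them apart comes within the square root of a logarithm of the noise-free rate. Our algorithms use $\Delta$ only to set the short window. It remains to choose that window from the data, to find the optimal dependence on $p$ in Theorem 5, and to treat a conditional distribution that drifts more slowly than the marginal.
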